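# Combinatorial Preconditioners That Reach Any Fixed Accuracy in $n^{o(1)}$ Iterations for Total Variation Denoising on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many iterations the primal-dual hybrid gradient method needs for total variation denoising on a weighted graph with $n$ vertices, when the preconditioner is chosen without seeing the data. For every fixed $\varepsilon>0$ and every graph, we construct a preconditioner under which the averaged iterates reach objective error $\varepsilon n$ after $n^{o(1)}$ iterations. This holds for all data in $[-1,1]$ at once, whatever the edge weights. The construction takes expected polynomial time, and each iteration solves one Laplacian-type system. We also prove the existence of a variant in which each iteration is a linear-time solve on a single forest.

Two lower bounds hold for the same criterion, with constant steps, zero initialization and a small fixed $\varepsilon$. On some graphs, every forest partition in the sense of Möllenhoff et al. needs $\Omega(n^{1/3})$ iterations. On others, every preconditioner with a diagonal dual metric needs $\exp(\Omega(\sqrt{\log n}))$ iterations. The results are asymptotic, and the constants in the upper bound are very large.

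## 1 Introduction

Denoising, binary segmentation and the fused lasso on a weighted graph $\mathcal G=(V,E,\omega)$ all take the form
$$
\min_{u\in\mathbb R^V} P(u):=G(u)+J(u),\qquad J(u):=\|Ku\|_1=\max_{\|p\|_\infty\le1}\langle Ku,p\rangle. \tag{1}
$$
The graph has $n$ vertices, $m\ge1$ edges and positive weights. We write $K=\operatorname{diag}(\omega)\nabla$, where $(\nabla u)_e=u_v-u_w$ for $e=(v,w)$. The data term $G$ is proper, convex and lower semicontinuous. By *denoising* we mean the case $G(u)=\frac12\|u-f\|^2$ with $f\in[-1,1]^V$.

A standard solver for (1) is the primal-dual hybrid gradient (PDHG) method [3, 5]:
$$
u^{k+1}=\arg\min_u\ G(u)+\langle Ku,p^k\rangle+\tfrac12\|u-u^k\|_S^2, \tag{2}
$$
$$
p^{k+1}=\arg\min_{\|p\|_\infty\le1}\ -\langle K(2u^{k+1}-u^k),p\rangle+\tfrac12\|p-p^k\|_T^2. \tag{3}
$$
The step sizes are absorbed into the symmetric matrices $S$ and $T$. We call the preconditioner $(S,T)$ *admissible* if $T\succ0$ and $S\succeq K^\top T^{-1}K$. We always start from $u^0=0$, $p^0=0$, and we write $\bar u^N,\bar p^N$ for the averages of iterates $1,\dots,N$.

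Pock and Chambolle [5] introduced diagonal choices of $S$ and $T$. Möllenhoff, Ye, Wu and Cremers [1] proposed to build the preconditioner by graph algorithms. They keep $S$ scalar, form $T$ from a partition of $E$ into forests, and evaluate (3) with tree solvers [7]. Their theorems concern the condition number of $T^{-1/2}K$. Its relation to the iteration count on the nonsmooth problem is supported mainly by experiments.

Later work [2] proves a local linear rate for forests adapted to the active set and leaves the global complexity open. The global rates for related decomposition methods depend polynomially on $n$ [9, 10]. Jacobs, Léger, Li and Osher [8] obtain size-independent bounds on uniform grids by taking $S$ to be the Laplacian. The question behind [1] remains: does *every* weighted graph have a fixed preconditioner that makes PDHG fast on *all* data?

To make this precise, let $N_\varepsilon(S,T)$ be the least $N_0\geq 1$ such that
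$$
P(\bar u^N)-\min P\le\varepsilon n\quad\text{for all }N\ge N_0\text{ and all denoising data }f.
$$
This accuracy implies a mean squared distance of at most $2\varepsilon$ to the minimizer. We prove the following.

- **Upper bound (Theorem 5).** For fixed $\varepsilon$, every weighted graph has an admissible preconditioner with diagonal $T$ and $N_\varepsilon=n^{o(1)}$. It can be computed in expected polynomial time, with $S$ the identity plus a weighted Laplacian. There also exists one in which $S$ is a diagonal matrix plus the Laplacian of a forest. The underlying estimate covers all convex data terms that are $2$-Lipschitz in $\ell^1$ on $[-1,1]^V$.
- **Forest partitions (Theorem 7).** For $\varepsilon=10^{-8}$, there are bounded-degree graphs on which the preconditioners of [1] have $N_\varepsilon=\Omega(n^{1/3})$, for every forest partition and all admissible constant steps.
- **No polylogarithmic bound (Theorem 8).** For $\varepsilon=10^{-8}$, there are graphs on which every admissible pair with diagonal $T$ has $N_\varepsilon\ge\exp(\Omega(\sqrt{\log n}))$, even if $S$ is dense.

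These are statements about what a fixed metric can do for a proximal algorithm. Flow problems already have almost-linear-time algorithms of a different kind [11, 12], and we do not improve those running times.

## 2 Preconditioner and Iteration Count

Put $z=(u,p)$ and $\mathcal L(u,p)=G(u)+\langle Ku,p\rangle$. Let $\mathcal N(p)$ be the normal cone of the unit cube at $p$. As observed in [6], the optimality conditions of (2)–(3) read
$$
Q(z^k-z^{k+1})\in\begin{pmatrix}\partial G(u^{k+1})+K^\top p^{k+1}\\ \mathcal N(p^{k+1})-Ku^{k+1}\end{pmatrix},\qquad Q:=\begin{pmatrix}S&-K^\top\\-K&T\end{pmatrix}. \tag{4}
$$
The right-hand side is a monotone operator applied to $z^{k+1}$. Admissibility gives $0\preceq Q\preceq2\operatorname{diag}(S,T)$. For $\|p\|_\infty\le1$, (4) implies
$$
\mathcal L(u^{k+1},p)-\mathcal L(u,p^{k+1})\le\langle z^k-z^{k+1},z^{k+1}-z\rangle_Q\le\tfrac12\|z^k-z\|_Q^2-\tfrac12\|z^{k+1}-z\|_Q^2.
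$$
Summation and convexity give the ergodic estimate of [4]:
$$
\mathcal L(\bar u^N,p)-\mathcal L(u,\bar p^N)\le\frac{\|u\|_S^2+\|p\|_T^2}{N}. \tag{5}
$$

For diagonal $T$, the two terms in (5) compete. A small entry $T_{ee}$ makes flow through $e$ cheap but makes a jump of $u$ across $e$ expensive. We therefore need to predict where solutions jump before we see the data. It is enough to do so for near-optimal solutions.

**Definition.** A vector $\ell\in[0,1]^E$ of edge lengths is *$\varepsilon$-universal* if for every $x\in\{0,1\}^V$ there is $y\in[0,1]^V$ with
$$
|(\nabla y)_e|\le\ell_e\ \text{ for all }e\in E,\qquad J(y)+2\|y-x\|_1\le(1+\varepsilon)J(x). \tag{6}
$$
Its *volume* is $\operatorname{vol}(\ell)=\sum_e\omega_e\ell_e$.

We call $G$ *regular* if it is finite on $[-1,1]^V$ and satisfies $|G(u)-G(u')|\le2\|u-u'\|_1$ there. Denoising terms are regular. So are $\|u-f\|_1$ and the binary segmentation terms $\langle f,u\rangle$ restricted to the cube, for $f\in[-1,1]^V$.

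Given $\ell$, set $\tau=n/\omega(E)$ and
$$
T=\operatorname{diag}\big(\omega_e(\ell_e+\tau)\big),\qquad S_{\rm Lap}=I+K^\top T^{-1}K. \tag{7}
$$
If $\ell=\mathbf 1_Z$ for an edge set $Z$, we also define
$$
S_{\rm for}=I+2D_Z+\tau^{-1}mn\,L_{\mathcal F}. \tag{8}
$$
Here $\mathcal F$ is a maximum-weight spanning forest of $(V,E\setminus Z)$. The matrices $D_A$ and $L_A$ are the degree matrix and the Laplacian of an edge set $A$, with weights $\omega$.

**Theorem 1.** *Let $\ell$ be $\varepsilon$-universal. Then $(S_{\rm Lap},T)$ is admissible, and for every regular $G$, every $u\in[-1,1]^V$ and every $N\ge1$,*
$$
P(\bar u^N)\le P(u)+\varepsilon J(u)+\frac{2n+5\operatorname{vol}(\ell)}N.
$$
*If $\ell=\mathbf 1_Z$, the same holds for $(S_{\rm for},T)$.*

*Proof.* Admissibility of $S_{\rm Lap}$ is immediate. For $S_{\rm for}$ we use Vaidya's argument [22]. The ends of an edge $e\notin Z$ are joined in $\mathcal F$ by fewer than $n$ edges, each of weight at least $\omega_e$. Cauchy–Schwarz along these paths gives $L_{E\setminus Z}\preceq mnL_{\mathcal F}$. Since $L_Z\preceq2D_Z$, we obtain
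$$
K^\top T^{-1}K\preceq L_Z+\tau^{-1}L_{E\setminus Z}\prec S_{\rm for}.
$$

Let $x^s$ be the indicator of $\{u>s\}$. Then $u=-1+\int_{-1}^1x^s\,ds$ and $J(u)=\int_{-1}^1J(x^s)\,ds$. For each of the finitely many distinct $x^s$, choose $y^s$ as in (6), and put $u'=-1+\int_{-1}^1y^s\,ds$. Then $u'\in[-1,1]^V$ and $|\nabla u'|\le2\ell$. Moreover,
$$
J(u')+2\|u'-u\|_1\le(1+\varepsilon)J(u),
$$
so regularity gives $P(u')\le P(u)+\varepsilon J(u)$.

For either choice of $S$ we have $\|u'\|_S^2\le n+4\operatorname{vol}(\ell)$. In the forest case this uses $L_{\mathcal F}u'=0$. Every feasible $p$ has $\|p\|_T^2\le n+\operatorname{vol}(\ell)$. Now apply (5) at $u'$, maximize over $p$, and use $\mathcal L(u',\bar p^N)\le P(u')$. ∎

The trivial choice $Z=E$ gives a diagonal preconditioner and an iteration bound proportional to $1+\omega(E)/n$. This bound grows with the strength of the regularization. We will replace $\omega(E)$ by $n^{1+o(1)}$, regardless of the weights.

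## 3 Universal Combinatorial Preconditioners

A universal edge set is an approximate form of a cut-covering set from vertex sparsification. For unit capacities and terminals of total degree $k$, Kratsch and Wahlström [13] cover a minimum cut for every terminal bipartition with $O(k^3)$ edges. Chuzhoy [14] obtains cubic size with a constant-factor loss. Chen and Tan [15] obtain near-linear $(1+\varepsilon)$-sparsifiers for planar graphs. In our setting the terminal capacity is $2n$, and we need almost-linear total weight, loss $1+\varepsilon$, and arbitrary weighted graphs.

Section 3.1 partitions the graph so that a cut is nearly determined, on the boundary of each part, by its values at boundedly many vertices. Section 3.2 derives two classes of universal lengths from this partition. Section 3.3 gives the resulting iteration bound and the cost of a step.

Condition (6) is additive over connected components, and our volume bounds are superadditive in $n$. In Sections 3.1 and 3.2 we may therefore assume that $\mathcal G$ is connected.

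### 3.1 Graph Partitioning with Portals

For $Z\subseteq E$, let $J_Z$ be the part of $J$ contributed by $Z$. Define the *load*
$$
b_v^Z=2+\sum_{e\in Z,\ e\ni v}\omega_e.
$$
The triangle inequality on each edge of $Z$ gives
$$
J_Z(y)+2\|y-x\|_1\le J_Z(x)+\sum_vb^Z_v|y_v-x_v|. \tag{9}
$$

For a partition $\mathcal P$ of $V$, let $\partial\mathcal P$ be the set of edges between different parts, and abbreviate $b=b^{\partial\mathcal P}$. For a part $B$, let $J_B$ be the contribution of the edges inside $B$. Then (9) gives
$$
J(y)+2\|y-x\|_1\le J(x)+\sum_{B\in\mathcal P}\big(J_B(y)-J_B(x)\big)+\sum_vb_v|y_v-x_v|. \tag{10}
$$

An *$M$-portal partition* is a partition $\mathcal P$ together with a map $\pi:V\to V$ such that $|\pi(B)|\le M$ for every part $B$. The portals $\pi(B)$ need not lie in $B$. The name is borrowed from geometric approximation schemes [19].

For an integer $d\ge1$ and $\eta\in(0,1]$, put
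$$
q=32d/\eta,\qquad M=(6q)^{dq},\qquad R=500\,d\,n^{2/d}. \tag{11}
$$
Note that $M$ does not depend on $n$. The next proof uses the random partition of Calinescu, Karloff and Rabani [17]. It averages ball growth over scales in the spirit of [18].

**Lemma 2.** *Let $\rho$ be a pseudometric on $V$ with $W:=\sum_{vw\in E}\omega_{vw}\rho(v,w)>0$. There is an $M$-portal partition with*
$$
\sum_vb_v\,\rho(v,\pi(v))\le\eta W,\qquad b(V)\le Rn.
$$
*It can be found in expected polynomial time.*

*Proof.* Let $\Lambda=\frac1d\sum_{i=1}^n\frac1i$. Write $\mathbb B(v,r)$ for closed $\rho$-balls.

*Random clustering.* Given a top radius $r_0$, draw $r\in[r_0e^{-\Lambda},r_0]$ with density $1/(\Lambda r)$. Independently, order $V$ uniformly at random. Let $c(v)$ be the first vertex of $\mathbb B(v,r)$ in this order. The level sets of $c$ are the *clusters*. We claim that
$$
\mathbb E\big[r\,\mathbf 1\{c(v)\ne c(w)\}\big]\le d\,\rho(v,w). \tag{12}
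$$
List the vertices as $z_1,\dots,z_n$ by increasing distance from $\{v,w\}$. Suppose that $c(v)\ne c(w)$ and that $z_i$ is the earlier of the two centers in the random order. Then $z_i$ precedes $z_1,\dots,z_{i-1}$, which has probability $1/i$. Also, $r$ lies between $\rho(z_i,v)$ and $\rho(z_i,w)$, an interval of length at most $\rho(v,w)$. So index $i$ contributes at most $\rho(v,w)/(i\Lambda)$. Summing over $i$ proves (12).

We run this clustering with $r_0=W/(2n)$.

*Tame vertices.* Call $v$ *tame* if $|\mathbb B(v,3r)|\le M|\mathbb B(v,r/(2q))|$, and *wild* otherwise. The function $\phi(s)=\ln|\mathbb B(v,e^s)|$ is nondecreasing with values in $[0,\ln n]$. Hence $\int_{\mathbb R}(\phi(s+a)-\phi(s))\,ds\le a\ln n$ for $a>0$. Since $\ln r$ is uniform on an interval of length $\Lambda$,
$$
\mathbb E\ln\frac{|\mathbb B(v,3r)|}{|\mathbb B(v,r/(2q))|}\le\frac{\ln(6q)\ln n}{\Lambda}\le d\ln(6q).
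$$
By Markov's inequality, $v$ is wild with probability at most $1/q$.

In each cluster $A$, choose a maximal set $\Gamma_A$ of tame vertices with pairwise distances greater than $r/q$. The balls of radius $r/(2q)$ around these vertices are disjoint. They all lie in $\mathbb B(z,3r)$ for any $z\in\Gamma_A$. Choosing the $z$ whose small ball has the fewest vertices shows that $|\Gamma_A|\le M$.

*The partition.* Draw $t$ uniformly from $[r/q,2r/q]$. The *core* of $A$ is $\{v\in A:\rho(v,\Gamma_A)\le t\}$, which is empty if $\Gamma_A$ is. By maximality, it contains every tame vertex of $A$. Each nonempty core becomes a part, and $\pi$ sends its vertices to nearest points of $\Gamma_A$.

Next run an independent clustering with top radius $r_0e^{-\Lambda}/q$. Denote its radius by $r'$ and its centers by $c'$. Group the vertices outside all cores according to $c'$, and set $\pi=c'$ on them. This completes an $M$-portal partition.

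Put $h(v)=t$ for vertices in a core and $h(v)=r'$ otherwise. Then
$$
\rho(v,\pi(v))\le h(v),\qquad r_0e^{-2\Lambda}/q\le h(v)\le2r/q.
$$

*The cost.* If $v$ and $w$ lie in different parts, one of three events occurs. We bound the expectation of $h(v)$ times the indicator of each.

1. We have $c(v)\ne c(w)$. By (12), this contributes at most $2d\rho(v,w)/q$.
2. They lie in one cluster $A$, and exactly one is in its core. Then one of them is wild, and $t$ lies between $\rho(v,\Gamma_A)$ and $\rho(w,\Gamma_A)$. Given the first clustering, the latter has probability at most $q\rho(v,w)/r$. The contribution is at most $4\rho(v,w)/q$.
3. Neither lies in a core, and $c'(v)\ne c'(w)$. Then $v$ is wild and $h(v)=r'$. By independence and (12), the contribution is at most $d\rho(v,w)/q$.

These add up to at most $7d\rho(v,w)/q$. Thus $X=\sum_vb_vh(v)$ satisfies
$$
\mathbb EX\le\frac{4nr_0}q+\frac{14dW}q\le\frac{16dW}q=\frac{\eta W}2.
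$$
With probability at least $1/2$ we have $X\le\eta W$, and we repeat the construction until this occurs. This gives the first assertion. The lower bound on $h$ then gives
$$
b(V)\le\eta Wq\,e^{2\Lambda}/r_0=64dn\,e^{2\Lambda}\le64dn(en)^{2/d}\le Rn.\qquad∎
$$

For $x\in\{0,1\}^V$, we measure how well the portals represent $x$ by
$$
D(x)=\sum_vb_v|x_v-x_{\pi(v)}|.
$$

### 3.2 Two Classes of Universal Lengths

#### 3.2.1 Fractional Lengths in Polynomial Time

We store one minimum cut for each pattern on the portals of a part, as is done for mimicking networks [16]. We then mix several partitions by multiplicative weights, following the scheme of [20, 21]. Running times count operations in exact real arithmetic.

**Theorem 3.** *Let $\varepsilon\in(0,1]$, and take $\eta=\varepsilon/6$ in (11). Then $\varepsilon$-universal lengths of volume at most $2^MRn$ can be computed in expected time $2^M\operatorname{poly}(n)$.*

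*Proof.* *One partition.* Fix a partition from Lemma 2. For each part $B$ and each pattern $a\in\{0,1\}^{\pi(B)}$, compute by a minimum cut a minimizer $y^{B,a}\in\{0,1\}^B$ of
$$
J_B(y)+\sum_{v\in B}b_v|y_v-a_{\pi(v)}|.
$$
Comparison with the two constant vectors gives $J_B(y^{B,a})\le b(B)/2$. Let $Z$ consist of $\partial\mathcal P$ and all edges cut by these minimizers. Since $\omega(\partial\mathcal P)\le b(V)/2$, we have $\omega(Z)\le2^MRn$.

Given $x\in\{0,1\}^V$, define $y$ on each part $B$ as $y^{B,a}$ with $a=x|_{\pi(B)}$. Then $y$ cuts only edges of $Z$. Comparing $y^{B,a}$ with $x|_B$ gives
$$
\sum_BJ_B(y)+\sum_vb_v|y_v-x_{\pi(v)}|\le\sum_BJ_B(x)+D(x).
$$
Together with (10) and the triangle inequality, this yields
$$
J(y)+2\|y-x\|_1\le J(x)+2D(x). \tag{13}
$$

*Mixing.* We maintain $g\in\mathbb R^E$, initially zero, and the potential $\Phi=\sum_e\exp(g_e)$. In round $i$, give edge $e$ the length $\exp(g_e)/\omega_e$ and apply Lemma 2 to the shortest-path metric. For this metric $W\le\Phi$. Write $D_i$ and $Z_i$ for the objects belonging to the resulting partition.

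Route $b_v$ units from each $v$ to $\pi(v)$ along a shortest path. Let $\omega_ec_e$ be the total amount using $e$, without cancellation. Then
$$
\sum_e\exp(g_e)c_e\le\eta\Phi,\qquad D_i(x)\le\sum_ec_e\omega_e|(\nabla x)_e|\quad\text{for all }x.
$$
Put $\alpha_i=1/\max(\eta,\|c\|_\infty)$ and add $\alpha_ic$ to $g$. Since $e^s\le1+2s$ on $[0,1]$, the potential grows by a factor of at most $1+2\eta\alpha_i$. With $A=\sum_i\alpha_i$, we therefore have $\|g\|_\infty\le\ln m+2\eta A$ at all times.

Stop as soon as $\eta A\ge\ln(2m)$. At that point $\|g\|_\infty\le3\eta A$, so
$$
\sum_i\frac{\alpha_i}AD_i(x)\le3\eta J(x)\quad\text{for all }x. \tag{14}
$$
Each round increases $\eta A+\sum_eg_e$ by at least one, and at the end $\eta A\le1+\ln(2m)$. Hence there are $O(m\ln(2m))$ rounds.

Set $\ell=\sum_i(\alpha_i/A)\mathbf 1_{Z_i}$. Given $x$, average the vectors $y$ from (13) with the same coefficients. By convexity and (14), the average satisfies (6) with $\varepsilon=6\eta$. ∎

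#### 3.2.2 A Single Edge Set

The forest metric (8) needs one set $Z$ that serves all cuts. We keep adding cuts that are not yet served, and we apply Lemma 2 to the metric generated by the whole sequence. Within a part, each cut can then be replaced by its predecessor with the same portal pattern. The costs of these replacements telescope.

**Theorem 4.** *Let $\varepsilon\in(0,1]$, and take $\eta=\varepsilon/(20d)$ in (11). There is $Z\subseteq E$ such that $\mathbf 1_Z$ is $\varepsilon$-universal and*
$$
\omega(Z)\le19\,d\,\varepsilon^{-1}2^MR\,n^{1+1/d}.
$$

*Proof.* Let $\beta=4d$.

*Step 1: penalizing edges outside a set $Y$.* We construct $Y$ such that every $x\in\{0,1\}^V$ has some $y\in\{0,1\}^V$ with
$$
J(y)+\beta J_{E\setminus Y}(y)+2\|y-x\|_1\le(1+\varepsilon)J(x). \tag{15}
$$
Start with $Y_0=\emptyset$. If some $x^j$ has no such $y$ for $Y_{j-1}$, obtain $Y_j$ by adding all edges cut by $x^j$. At least one of these edges is new, since otherwise $y=x^j$ would work. So the process ends with a set $Y$ for which (15) can always be met.

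To bound $\omega(Y)$, assume that $Y\ne\emptyset$. Apply Lemma 2 to $\rho(v,w)=\sum_j|x^j_v-x^j_w|$. Then
$$
W=\sum_jJ(x^j)\ge\omega(Y),\qquad\sum_jD(x^j)\le\eta W.
$$
On a part $B$, define $y^j=x^i|_B$, where $i<j$ is the last index with $x^i=x^j$ on $\pi(B)$. If there is no such index, put $y^j=0$ on $B$.

Inside the parts, $y^j$ cuts only edges of $Y_{j-1}$. By (9) for the set $\partial\mathcal P\setminus Y_{j-1}$,
$$
J_{E\setminus Y_{j-1}}(y^j)\le J_{\partial\mathcal P\setminus Y_{j-1}}(x^j)+\sum_vb_v|y^j_v-x^j_v|.
$$
The pair $(x^j,y^j)$ violates (15) for $Y_{j-1}$. Using (10), we obtain
$$
\varepsilon J(x^j)<\sum_B\big(J_B(y^j)-J_B(x^j)\big)+(1+\beta)\sum_vb_v|y^j_v-x^j_v|+\beta J_{\partial\mathcal P\setminus Y_{j-1}}(x^j).
$$

We sum over $j$. Within each part $B$, we group the indices by their pattern on $\pi(B)$, which gives at most $2^M$ groups.

- The first sum telescopes within each group to a nonpositive number.
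- In the second sum, the first index of a group contributes at most $b(B)$. For consecutive indices $i<j$ of a group and $v\in B$,
$$
|x^i_v-x^j_v|\le|x^i_v-x^i_{\pi(v)}|+|x^j_v-x^j_{\pi(v)}|.
$$
Each index occurs in at most two such pairs. Hence $\sum_j\sum_vb_v|y_v^j-x_v^j|\le2^Mb(V)+2\eta W$.
- In the last term, an edge is counted only when it enters $Y$. The total is at most $\beta\,\omega(\partial\mathcal P)\le\beta\,b(V)$.

Since $2(1+\beta)\eta\le\varepsilon/2$, we conclude that $\varepsilon W/2\le9d\,2^Mb(V)$. Thus
$$
\omega(Y)\le18\,d\,\varepsilon^{-1}2^MRn.
$$

*Step 2: removing the penalty.* We use a well-linked decomposition, as in [14]. Maintain a partition $\mathcal U$, initially $\{V\}$, and put $Z=Y\cup\partial\mathcal U$. Split a part $U=U_1\sqcup U_2$ whenever the weight $c$ of the edges of $E\setminus Z$ between $U_1$ and $U_2$ satisfies
$$
\beta c<\min\{b^Z(U_1),b^Z(U_2)\}.
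$$
Consider the potential $\Psi=\sum_{U\in\mathcal U}b^Z(U)|U|^{1/d}$. If $|U_1|\le|U|/2$, the split changes $\Psi$ by at most
$$
\big(2c-(1-2^{-1/d})\,b^Z(U_1)\big)|U|^{1/d}\le0,
$$
because $1-2^{-1/d}\ge1/(2d)$. When no split remains,
$$
2\omega(Z)\le\Psi\le(2n+2\omega(Y))\,n^{1/d},
$$
which gives the stated bound.

Given $x$, take $y$ from (15). On each $U\in\mathcal U$, replace $y$ by the constant value that carries the larger $b^Z$-mass. Call the result $y'$. It cuts only edges of $Z$. Since no part can be split,
$$
\sum_vb_v^Z|y'_v-y_v|\le\beta J_{E\setminus Z}(y).
$$
By (9), $J(y')+2\|y'-y\|_1\le J(y)+\beta J_{E\setminus Y}(y)$. Together with (15), this shows that $y'$ satisfies (6). ∎

### 3.3 Iteration Bound and Proximal Evaluation

**Theorem 5.** *For all $\varepsilon,\delta\in(0,1]$ there is a constant $C$, with*
$$
\ln\ln C=O\big(\varepsilon^{-1}\delta^{-3}\ln(2/(\varepsilon\delta))\big),
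$$
*such that every weighted graph has an admissible pair $(S,T)$ with diagonal $T$ and*
$$
P(\bar u^N)\le P(u)+\varepsilon J(u)+\frac{Cn^{1+\delta}}N \tag{16}
$$
*for every regular $G$, every $u\in[-1,1]^V$ and every $N\ge1$. More precisely:*

*(a) such a pair with $S=S_{\rm Lap}$ can be computed in expected time $C\operatorname{poly}(n)$;*

*(b) such a pair with $S=S_{\rm for}$ exists.*

*For fixed $\varepsilon$, a suitable choice of $\delta=\delta(n)$ gives $N_\varepsilon(S,T)=n^{o(1)}$ in both cases, and expected polynomial construction time in (a).*

*Proof.* Take $d=\lceil3/\delta\rceil$ and combine Theorem 1 with Theorem 3 or Theorem 4. In both cases $\ln M=O(d^3\varepsilon^{-1}\ln(2d/\varepsilon))$, which gives the bound on $C$.

For denoising, clipping to $[-1,1]$ increases neither $G$ nor $J$. So the minimizer $u^*$ lies in the cube, and $J(u^*)\le P(0)\le n/2$. By (16), $N_\varepsilon\le\lceil2Cn^\delta/\varepsilon\rceil$. For large $n$, choose $\delta=(\ln\ln n)^{-1/4}$. Then $\ln\ln C=o(\ln\ln n)$, so $Cn^\delta=n^{o(1)}$. ∎

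Since $T$ is diagonal, the dual step (3) is a coordinatewise clipping. For denoising, the primal step is the linear system
$$
(I+S)u^{k+1}=f+Su^k-K^\top p^k. \tag{17}
$$
In case (b), elimination from the leaves of $\mathcal F$ solves it exactly, and an iteration costs $O(m+n)$ operations. The stiff forest ties the vertices of each tree together, so the trees act as superpixels chosen without seeing the image.

In case (a), the matrix is symmetric and diagonally dominant, the class covered by nearly-linear-time solvers [23]. Our analysis assumes exact solves.

We do not know how to compute the set of Theorem 4 in polynomial time. A weaker guarantee for forests is available in expected time $C\operatorname{poly}(n)$: draw one set $Z_i$ from the proof of Theorem 3 with probability $\alpha_i/A$, and use (8). By (13), the proof of Theorem 1 applies with $\varepsilon J(u)$ replaced by $2\int_{-1}^1D_i(x^s)\,ds$. By (14), the estimate (16) then holds in expectation for each fixed $G$ and $u$.

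## 4 Lower Bounds

Throughout this section we consider denoising, with $\varepsilon_0=10^{-8}$ and $\sigma=\sqrt{2\varepsilon_0}$. Both lower bounds rest on two facts. The iterates move at bounded speed, and primal accuracy forces the dual iterates to carry flow.

**Lemma 6.** *Let $(S,T)$ be admissible and $f\in[-1,1]^V$.*

*(a) For all $N$, we have $\|\bar u^N\|_S\le N\sqrt n$ and $\|\bar p^N\|_T\le N\sqrt n$.*

*(b) Suppose that $f=K^\top p$ for some $p$ with $\|p\|_\infty\le1$, and that $N\ge N_{\varepsilon_0}(S,T)$. If $\|w\|^2\le n$ and $\|w\|_S^2\le Nn$, then*
$$
\langle Kw,\bar p^N\rangle\ge\langle w,f\rangle-0.03\,n.
$$

*Proof.* (a) By (17), $\|u^1\|_S^2=\langle f,u^1\rangle-\|u^1\|^2\le n/4$. Testing the optimality condition for $p^1$ against $0$ gives $\|p^1\|_T^2\le2\langle Ku^1,p^1\rangle$. Hence $\|z^1\|_Q\le\sqrt n/2$.

By monotonicity in (4), the step lengths $\|z^{k+1}-z^k\|_Q$ do not increase. Thus $\|z^k\|_Q\le k\sqrt n/2$. Pairing (17) with $u^{k+1}$ gives
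$$
\|u^{k+1}\|_S^2\le\frac n4+\langle z^k,(u^{k+1},0)\rangle_Q\le\frac n4+\|z^k\|_Q\|u^{k+1}\|_S.
$$
It follows that $\|u^{k+1}\|_S\le(k+1)\sqrt n/2$. Finally, $\|p^k\|_T\le\|z^k\|_Q+\|u^k\|_S\le k\sqrt n$. Averaging proves (a).

(b) The assumption on $f$ says that the minimizer is $0$. Strong convexity gives $\|\bar u^N\|\le\sigma\sqrt n$. For $\alpha>0$, estimate (5) at $(\alpha w,0)$ yields
$$
\alpha\langle Kw,\bar p^N\rangle\ge G(\bar u^N)-G(\alpha w)-\alpha^2n\ge\alpha\langle w,f\rangle-\sigma n-\tfrac32\alpha^2n.
$$
Take $\alpha=1/100$. ∎

### 4.1 Forest Partitions

The preconditioners of [1] come from a partition $E=E_1\sqcup\dots\sqcup E_L$ into forests. With $K_l$ the rows of $K$ indexed by $E_l$, they are
$$
S=sI,\qquad T=t\bigoplus_{l=1}^LK_lK_l^\top,\qquad s,t>0. \tag{18}
$$

**Theorem 7.** *There are an absolute constant $c>0$ and arbitrarily large weighted graphs of maximum degree $11$ on which every admissible pair of the form (18) has $N_{\varepsilon_0}\ge c\,n^{1/3}$.*

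*Proof.* Let $r$ be a multiple of $4$. Take $r$ copies of the complete bipartite graph $K_{2,10}$, and let $x_i,y_i$ be the two vertices of degree $10$ in copy $i$. Join $y_i$ to $x_{i+1}$ by a bridge, so that $n=12r$. Bridges get weight $n$, and all other edges get weight $n/10$. Suppose that $N_0=N_{\varepsilon_0}(S,T)$ is finite.

For $f=\mathbf 1$ the minimizer is $\mathbf 1$, so $\|\bar u^{N_0}\|\ge\sqrt n/2$. Lemma 6(a) then gives $s\le4N_0^2$. The matrix $tK^\top T^{-1}K$ is a nonzero sum of orthogonal projections, so admissibility forces $t\ge1/s$.

Now let $f=1$ on the first $r/2$ copies and $f=-1$ on the others. Splitting the flow evenly among parallel paths shows that $f=K^\top p$ with $\|p\|_\infty\le1/2$. Put $N=4N_0^2$. For $r/4\le i\le r/2$, apply Lemma 6(b) to the indicator of the first $i$ copies. It shows that the bridge $e=y_ix_{i+1}$ has $\omega_e|\bar p^N_e|\ge n/5$.

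Let $E_l$ be the forest containing this bridge. Let $U$ consist of $x_{i+1}$ and its $E_l$-neighbors within copy $i+1$. Apart from the bridge, at most one edge of $E_l$ leaves $U$, since two would close a cycle through $y_{i+1}$. Therefore
$$
\Big|\sum_{v\in U}\big(K_l^\top\bar p^N|_{E_l}\big)_v\Big|\ge\frac n5-\frac n{10}.
$$
Since $|U|\le11$, these coordinates contribute at least $tn^2/1100$ to $\|\bar p^N\|_T^2$. There are at least $n/48$ such sets $U$, and they are disjoint. By Lemma 6(a),
$$
\frac1{4N_0^2}\cdot\frac{n^2}{1100}\cdot\frac n{48}\le16N_0^4\,n.
$$
Hence $N_0^6=\Omega(n^2)$. ∎

### 4.2 Arbitrary Primal Metrics

We now build a graph with many edge-disjoint cuts, each of which is indispensable for some data.

**Theorem 8.** *There are an absolute constant $c>0$ and arbitrarily large connected weighted graphs on which every admissible pair with diagonal $T$ has*
$$
N_{\varepsilon_0}(S,T)\ge\exp\big(c\sqrt{\ln n}\big).
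$$

*Proof.* *The graph.* Let $d$ be large and $\nu=\lfloor e^{d/16}\rfloor$. By Hoeffding's inequality and a union bound, there are $\zeta_1,\dots,\zeta_\nu\in\{\pm d^{-1/2}\}^d$ with $|\langle\zeta_i,\zeta_j\rangle|\le1/2$ for $i\ne j$. In $\mathbb R^{d+1}$, put
$$
a_0=(1,0),\qquad a_j=(1,\zeta_j)/\sqrt2\quad(1\le j\le\nu).
$$
These unit vectors have pairwise inner products in $[1/4,3/4]$. The angle between $a_0$ and each other $a_j$ is $\pi/4$.

The hyperplanes $a_j^\perp$ divide space into $n_0$ cells, where $\nu\le n_0\le(\nu+2)^{d+1}$. Take one vertex per cell, and join two cells that share a facet. With $\varphi$ the standard Gaussian density, give this edge the weight
$$
\omega_e=\frac{n_0}2\sqrt{\frac\pi2}\int_{\text{facet}}\varphi.
$$
Let $E_j$ be the set of edges whose facet lies in $a_j^\perp$. These sets are disjoint.

To a cell of Gaussian measure $\gamma$, attach $\lceil n_0\gamma\rceil-1$ pendant vertices by edges of weight $1$. Then $n_0\le n\le2n_0$. On the vertex of this cell and on its pendants, define
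$$
\chi^j=\text{the sign of }\langle a_j,\cdot\rangle\text{ on the cell},\qquad g^j=\frac{n_0\gamma}{2\lceil n_0\gamma\rceil}\,\chi^j.
$$
Thus $\|g^j\|_\infty\le1/2$. For $j\ge1$, the signs of $\langle a_0,\cdot\rangle$ and $\langle a_j,\cdot\rangle$ differ on a set of Gaussian measure $1/4$. Hence
$$
\langle g^0,\chi^j\rangle=n_0/4\ge n/8. \tag{19}
$$

*Dual certificates.* We claim that for $0\le j\le\nu$ there is $p^{(j)}$ with
$$
K^\top p^{(j)}=g^j,\qquad p^{(j)}=\operatorname{sign}\nabla\chi^j\ \text{ on }E_j,\qquad|p^{(j)}|\le\tfrac34\ \text{ off }E_j. \tag{20}
$$
Let
$$
\psi(s)=e^{s^2/2}\int_s^\infty e^{-t^2/2}\,dt=\int_0^\infty e^{-st-t^2/2}\,dt.
$$
This function is decreasing, with $\psi(0)=\sqrt{\pi/2}$. The vector field
$$
\xi(z)=\tfrac{n_0}2\,\varphi(z)\,\psi(|\langle a_j,z\rangle|)\,a_j
$$
is Lipschitz and has Gaussian decay. Its divergence is $-\frac{n_0}2\varphi(z)\operatorname{sign}\langle a_j,z\rangle$.

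For a facet edge $e=(v,w)$, let $\omega_ep^{(j)}_e$ be the flux of $\xi$ from cell $w$ into cell $v$. On $E_j$ this flux has magnitude $\omega_e$ and points to the side where $\chi^j=1$. On $E_i$ with $i\ne j$, its magnitude is at most $|\langle a_i,a_j\rangle|\,\omega_e$. By the divergence theorem, a cell receives net inflow $\frac12n_0\gamma\chi^j$. Sharing this equally with its pendants puts at most $1/2$ on each pendant edge. This proves (20).

*Test vectors.* For $j\ge1$, let $P_j$ be the objective with data $\frac12\chi^j+g^j\in[-1,1]^V$. By (20),
$$
P_j(u)=\text{const}+\tfrac12\|u-\tfrac12\chi^j\|^2+\big(J(u)-\langle Ku,p^{(j)}\rangle\big).
$$
The last bracket is at least $\frac14J_{E\setminus E_j}(u)$, and it vanishes at $u=\frac12\chi^j$.

Suppose that $N_0=N_{\varepsilon_0}(S,T)$ is finite. Let $w^j$ be the average $\bar u^{N_0}$ for these data. The identity above and Lemma 6(a) give
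$$
\|w^j-\tfrac12\chi^j\|\le\sigma\sqrt n,\qquad J_{E\setminus E_j}(w^j)\le4\varepsilon_0n,\qquad\|w^j\|_S\le N_0\sqrt n. \tag{21}
$$
In particular $\|w^j\|^2\le n$. By (19), $\langle w^j,g^0\rangle\ge0.062\,n$.

*One flow crosses all the cuts.* Run the method on $f=g^0$ for $N=N_0^2$ iterations, and let $\bar p=\bar p^N$. Lemma 6(b) gives $\langle Kw^j,\bar p\rangle\ge0.032\,n$ for every $j\ge1$. By (21), the edges outside $E_j$ contribute at most $4\varepsilon_0n$ to this pairing. Since $T$ is diagonal,
$$
\frac n{32}\le\sum_{e\in E_j}(Kw^j)_e\,\bar p_e\le\|Kw^j\|_{T^{-1}}\Big(\sum_{e\in E_j}T_{ee}\bar p_e^2\Big)^{1/2}.
$$
Admissibility and (21) give $\|Kw^j\|_{T^{-1}}\le N_0\sqrt n$. We square, sum over the disjoint sets $E_j$, and use Lemma 6(a):
$$
\frac{\nu n}{1024N_0^2}\le\|\bar p\|_T^2\le N_0^4\,n.
$$
Thus $N_0\ge(\nu/1024)^{1/6}=e^{\Omega(d)}$. Since $\ln n=O(d^2)$, the theorem follows. ∎

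Theorem 8 applies in particular to $S=K^\top T^{-1}K+\mathbf 1\mathbf 1^\top$. For this choice, all nonzero singular values of $T^{-1/2}KS^{-1/2}$ equal one. So even a perfect condition number in the sense of [1] does not imply a polylogarithmic iteration count.

## 5 Conclusion

At any fixed accuracy, one preconditioner per graph brings PDHG to a subpolynomial iteration count on all bounded denoising data. A single forest in the primal metric suffices for this, whereas the dual forest partitions (18) can need polynomially many iterations. With a diagonal dual metric, a polylogarithmic bound is impossible in general.

The upper bound controls the primal objective and not the primal-dual gap. Its preconditioner depends on the target accuracy, and its constants are doubly exponential. The lower bounds concern constant steps and averaged iterates started at zero. Three questions remain open: the true growth between $\exp(c\sqrt{\log n})$ and $n^{o(1)}$, a polynomial-time construction of the universal forest, and the extension to simplex-constrained multiclass models.

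## References

[1] T. Möllenhoff, Z. Ye, T. Wu, D. Cremers. Combinatorial preconditioners for proximal algorithms on graphs. AISTATS 2018. arXiv:1801.05413.

[2] Z. Ye, T. Möllenhoff, T. Wu, D. Cremers. Optimization of graph total variation via active-set-based combinatorial reconditioning. AISTATS 2020. arXiv:2002.12236.

[3] A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. 40, 2011.

[4] A. Chambolle, T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. Math. Program. 159, 2016.

[5] T. Pock, A. Chambolle. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. ICCV 2011.

[6] B. He, X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. 5, 2012.

[7] V. Kolmogorov, T. Pock, M. Rolínek. Total variation on a tree. SIAM J. Imaging Sci. 9, 2016.

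[8] M. Jacobs, F. Léger, W. Li, S. Osher. Solving large-scale optimization problems with a convergence rate independent of grid size. SIAM J. Numer. Anal. 57, 2019. arXiv:1805.09453.

[9] R. Nishihara, S. Jegelka, M. I. Jordan. On the convergence rate of decomposable submodular function minimization. NIPS 2014.

[10] A. Ene, H. L. Nguyen, L. A. Végh. Decomposable submodular function minimization: discrete and continuous. NIPS 2017.

[11] J. Sherman. Nearly maximum flows in nearly linear time. FOCS 2013.

[12] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.

[13] S. Kratsch, M. Wahlström. Representative sets and irrelevant vertices: new tools for kernelization. FOCS 2012.

[14] J. Chuzhoy. On vertex sparsifiers with Steiner nodes. STOC 2012. arXiv:1204.2844.

[15] Y. Chen, Z. Tan. Cut-preserving vertex sparsifiers for planar and quasi-bipartite graphs. arXiv:2407.10852, 2024.

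[16] T. Hagerup, J. Katajainen, N. Nishimura, P. Ragde. Characterizing multiterminal flow networks and computing flows in networks of small treewidth. J. Comput. Syst. Sci. 57, 1998.

[17] G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SODA 2001.

[18] J. Fakcharoenphol, C. Harrelson, S. Rao, K. Talwar. An improved approximation algorithm for the 0-extension problem. SODA 2003.

[19] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J. ACM 45, 1998.

[20] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC 2008.

[21] N. Garg, J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM J. Comput. 37, 2007.

[22] P. M. Vaidya. Solving linear equations with symmetric diagonally dominant matrices by constructing good preconditioners. Manuscript, 1990.

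[23] D. A. Spielman, S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. STOC 2004.
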